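# The Order at Which Generalized Epiderivatives Characterize Benson Proper Efficiency in Generic Smooth Problems

Claude

*Autonomous unpublished manuscript*

Generalized epiderivatives of every order give necessary conditions for Benson proper efficiency. We ask which order makes the condition sufficient as well, at all points of a generic smooth unconstrained problem. The objective maps $\mathbb R^n$ to $\mathbb R^p$, $p\ge2$, and its norm grows at least linearly. The ordering cone is any closed convex pointed cone with nonempty interior. The second order suffices if and only if $3n\le 2p+2$ or $n\ge 2p-6$. Every order at least $(4p)^{9\sqrt p}$ suffices, whatever $n$ is. No polynomial in $p$ has this property: for $p=n+1\ge28$, the order must exceed $2^{\lfloor n^{1/3}\rfloor-1}$.

## 1. Introduction

Proper efficiency, in the sense of Geoffrion [1] and Benson [2], discards efficient points with unbounded trade-offs. Epiderivatives were brought into set-valued optimization by Jahn and Rauh [3], and second- and higher-order conditions were developed in [4, 5]. Wang and Li [6] introduced generalized higher-order epiderivatives, in which the epigraph is replaced by the cone that it generates at the reference point. With the second-order version, Wang and Yu [7, Theorem 4.1] obtained a necessary condition for Benson proper efficiency without convexity. Their sufficient conditions require a strictly positive multiplier. They therefore apply only to minimizers of a linear scalarization, and a properly efficient point of a nonconvex problem need not be one.

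Vector optimization for generic smooth data goes back to Smale [8]. De Melo [9] described the Pareto set of a generic mapping in a range of dimensions. Wan [10, 11] gave algebraic criteria for local Pareto optima in terms of finite jets and stratified the set of these optima. Those works concern efficiency rather than proper efficiency. Gabrielov and Khovanskii [12] studied how large the multiplicity of a zero can be in a generic family, a question related to the one below.

A generalized epiderivative sees the whole epigraph, so the necessary condition of [7] could by itself characterize the global notion of Benson proper efficiency. As far as we know, it has not been asked when it does, or how high the order must be when it does not. We study this for generic smooth unconstrained problems whose objective has at least linear growth in norm. For the second order we find the exact range of dimensions, and it does not depend on the ordering cone. For higher orders we prove that the order needed is bounded in terms of the number of objectives alone. It grows faster than every polynomial in that number, but more slowly than every exponential.

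Section 2 contains the definitions and two general lemmas. Section 3 relates the epiderivatives of a smooth map to sequences with unbounded trade-offs. Section 4 treats the second-order condition, and Section 5 treats arbitrary orders.

## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^p$, with $n\ge1$ and $p\ge2$. Let $C\subset Y$ be a closed convex pointed cone with dual cone $C^+$, and fix $e\in\operatorname{int}C$. We consider
$$\min f(x),\qquad x\in X,\tag{OP}$$
for $f$ in the class
$$\mathcal F=\Big\{f\in C^\infty(X,Y):\liminf_{|x|\to\infty}|f(x)|/|x|>0\Big\}.$$
This class is open in the Whitney $C^\infty$ topology, so it is a Baire space [13]. A property is *generic* if it holds on a residual subset of $\mathcal F$.

*Definition 2.1* (see [2]). Let $y_0=f(x_0)$. The point $x_0$ is *efficient* if $(f(X)-y_0)\cap(-C)=\{0\}$. It is *Benson proper efficient* if $\operatorname{cl}\operatorname{cone}(f(X)+C-y_0)\cap(-C)=\{0\}$.

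*Definition 2.2* (see [6, 7]). Put $K=\operatorname{cone}(\operatorname{epi}f-(x_0,y_0))$, where $\operatorname{epi}f=\{(x,y):y\in f(x)+C\}$. The graph of the *generalized contingent epiderivative of order $m$* in the directions $(u_i,v_i)$, $1\le i<m$, consists of the pairs $(\xi,\eta)$ for which there are $h_\nu\to0^+$ and $(\xi_\nu,\eta_\nu)\to(\xi,\eta)$ with
$$\sum_{i=1}^{m-1}h_\nu^i(u_i,v_i)+h_\nu^m(\xi_\nu,\eta_\nu)\in K.\tag{2.1}$$
For the *generalized adjacent epiderivative*, such $(\xi_\nu,\eta_\nu)$ must exist for every sequence $h_\nu\to0^+$.

Condition $(N_m)$ holds at $x_0$ if, for all directions $(u_i,v_i)\in X\times(-C)$, the contingent epiderivative of order $m$ takes no value in $-C\setminus\{0\}$. Condition $(N_m^\flat)$ is the same statement for the adjacent epiderivative. Thus $(N_m)$ implies $(N_m^\flat)$, and $(N_2^\flat)$ is the condition of [7, Theorem 4.1]. Multiplying (2.1) by $h_\nu$ shows that each condition implies the corresponding one of lower order.

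*Definition 2.3.* The order $m$ is *generically exact* if, for generic $f$, every point satisfying $(N_m^\flat)$ is Benson proper efficient. It is *robustly inexact* if every $f$ in some nonempty open subset of $\mathcal F$ has an efficient point that satisfies $(N_m)$ but is not Benson proper efficient.

These two properties exclude each other. Each is stated in its stronger form, so our results apply to both kinds of epiderivative.

We use standard facts on semialgebraic sets [14]: quantifier elimination, dimensions of fibres and frontiers, semialgebraic choice, and Puiseux expansions. A subset of $\mathbb R^d$ has *codimension at least $q$* if countably many Lipschitz images of compact subsets of $\mathbb R^{d-q}$ cover it. For semialgebraic sets this is the usual notion. Let $j^lf(x)\in J^l$ be the list of Taylor coefficients of $f$ at $x$ of orders $0,\dots,l$. We need a form of Thom's transversality theorem.

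**Lemma 2.4.** *If $\Sigma\subset J^l$ has codimension greater than $n$, then generically $j^lf(x)\notin\Sigma$ for all $x$. If $\Sigma\subset J^l\times J^l$ has codimension greater than $2n$, then generically $(j^lf(x),j^lf(x'))\notin\Sigma$ for all $x\ne x'$.*

*Proof.* We prove the second assertion; the first is proved in the same way. By countability, we may assume that $\Sigma$ is compact and restrict $(x,x')$ to a compact set off the diagonal. Avoiding $\Sigma$ is then an open condition.

Let $P$ range over the polynomial maps of degree at most $2l+1$. By Hermite interpolation, $(x,x',P)\mapsto(j^l(f+P)(x),j^l(f+P)(x'))$ is a submersion for $x\neq x'$. The preimage of $\Sigma$ has codimension greater than $2n$, so it projects to a null set of polynomials. Choose a small $P$ outside this set and multiply it by a fixed cutoff function equal to $1$ on a large ball. This proves density. $\square$

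The next lemma is a simple quantitative curve selection; compare [15].

**Lemma 2.5.** *Let $A:\mathbb R^d\to\mathbb R^q$ be a polynomial map of degree at most $D$, with $D\geq1$. Suppose that $A(\zeta_\nu)/\tau_\nu\to v$, where $\zeta_\nu\to0$ and $\tau_\nu\to0^+$. Then there are an analytic arc $\zeta(s)$ with $\zeta(0)=0$ and an integer $1\le b\le(2D+1)^d$ such that $A(\zeta(s))=s^bv+o(s^b)$ as $s\to0^+$.*

*Proof.* For $\tau>0$, choose semialgebraically a minimizer $\tilde\zeta(\tau)$ of
$$|A(\zeta)/\tau-v|^2+|\zeta|^2+\sum_i\zeta_i^{2D+2}.$$
The minimum value has a limit as $\tau\to0^+$, and the sequence $\tau_\nu$ shows that the limit is zero. Hence $\tilde\zeta(\tau)\to0$ and $A(\tilde\zeta(\tau))/\tau\to v$.

The critical point equations express each $\tilde\zeta_i^{2D+1}$ as a polynomial of lower degree in $\tilde\zeta$ over $\mathbb R(\tau)$. So the field generated by the germs $\tilde\zeta_i$ has degree at most $(2D+1)^d$ over $\mathbb R(\tau)$. Let $b$ be the least common denominator of the exponents in their Puiseux expansions. Multiplying $\tau^{1/b}$ by the $b$th roots of unity gives $b$ distinct embeddings of this field over $\mathbb R(\tau)$. Thus $b\le(2D+1)^d$. Put $\zeta(s)=\tilde\zeta(s^b)$. $\square$

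## 3. Properties of Generalized Epiderivatives of Smooth Maps

*Definition 3.1.* A sequence $x_\nu$ is *improper for $x_0$* if $y_\nu:=f(x_\nu)-f(x_0)\ne0$ and $y_\nu/|y_\nu|\to-c$ for some $c\in C$.

**Proposition 3.2.** *A point $x_0$ is Benson proper efficient if and only if it has no improper sequence. If $(N_m)$ fails at $x_0$, then there are an improper sequence, numbers $\lambda_\nu>0$ and $t_\nu\to\infty$, and a polynomial $P:\mathbb R\to X$ such that*
$$\lambda_\nu(x_\nu-x_0)=P(t_\nu)+o(1),\qquad \deg P\le m-1,\qquad \inf_\nu\lambda_\nu|y_\nu|>0.\tag{3.1}$$
*In particular, Benson proper efficiency implies $(N_m)$ for every $m$.*

*Proof.* An improper sequence clearly contradicts Benson proper efficiency. Conversely, suppose that
$$\lambda_\nu y_\nu+c_\nu\to-c_0,\qquad\lambda_\nu\ge0,\quad c_\nu\in C,\quad c_0\in C\setminus\{0\}.\tag{3.2}$$
Since $C$ is closed and pointed, $|c_0+c_\nu|$ is bounded away from zero. The relation $\lambda_\nu y_\nu=-(c_0+c_\nu)+o(1)$ then gives an improper subsequence with $\inf\lambda_\nu|y_\nu|>0$.

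If $(N_m)$ fails, divide (2.1) by $h_\nu^m$ and put $t_\nu=1/h_\nu$. The first component gives the polynomial relation in (3.1). The second gives (3.2), because $v_i\in-C$. $\square$

For $m=2$, (3.1) implies that for some $u\in X$,
$$\operatorname{dist}(x_\nu-x_0,\mathbb Ru)=O(|y_\nu|).\tag{3.3}$$

**Proposition 3.3.** *Let $\gamma$ be a smooth arc with $f(\gamma(s))-f(x_0)=-s^bc+o(s^b)$ as $s\to0^+$, where $c\in C\setminus\{0\}$ and $b\geq1$ is an integer. Then $(N_{b+1}^\flat)$ fails at $x_0$. If $\gamma(0)=x_0$, then $(N_b^\flat)$ fails.*

*Proof.* The vector $(\gamma(h)-x_0,f(\gamma(h))-f(x_0))$ belongs to $K$, and so does its multiple by $h$. Their Taylor expansions give (2.1) with $v_i=0$ and $\eta=-c$. $\square$

**Proposition 3.4.** *Let $f\in\mathcal F$. Suppose that $x_0$ satisfies $(N_1^\flat)$ but is not Benson proper efficient. Then $x_0$ is efficient, and some improper sequence converges to a point $x_1$ with $f(x_1)=f(x_0)$.*

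*Proof.* Condition $(N_1^\flat)$ says that $\operatorname{cl}K$ misses $X\times(-C\setminus\{0\})$. This gives efficiency. If an improper sequence tended to infinity, then $(x_\nu-x_0,y_\nu)/|y_\nu|\in K$ would be bounded, and its cluster points would violate $(N_1^\flat)$. So a subsequence converges to some $x_1$. Then $f(x_1)-f(x_0)\in-C$, and this vector is zero by efficiency. $\square$

*Example 3.5.* Let $C=\mathbb R^4_+$ and $f(s,t)=(t-s^2,\,s^2-t,\,s^3,\,s^4)$. The origin is efficient. Its improper sequences satisfy $s\to0^-$, $t=s^2+o(|s|^3)$ and $|y|\sim|s|^3$. This rules out (3.3), so $(N_2)$ holds. The arc $(-s,s^2)$ shows that $(N_3^\flat)$ fails.

We now introduce coordinates for the later proofs. Suppose that $X=\mathbb R^k\times V_0$ and $Y=V_0\times W$, and write $y=(y_V,y_W)$. Suppose that $x=(z,x')\mapsto(z,f_V(x))$ has a smooth local inverse $\Phi$. Then
$$f(\Phi(z,a))=(a,G(z,a)).$$
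For a base point $x_*=\Phi(z_*,a_*)$, put
$$g(z)=G(z,a_*)-G(z_*,a_*),\qquad E=D_aG(z_*,a_*),\qquad \pi y=y_W-Ey_V.$$
For $x=\Phi(z,a)$ and $y=f(x)-f(x_*)$, we have $y_V=a-a_*$. Taylor's formula gives
$$|\pi y-g(z)|\le L|y_V|\,(|z-z_*|+|y_V|),\tag{3.4}$$
where $L$ depends only on a bound for the second derivatives of $G$. The following lemma is immediate from (3.4).

**Lemma 3.6.** *Let $z_\nu\to z_*$, $\tau_\nu\to0^+$ and $c\in Y$. If points $\Phi(z_\nu,a_\nu)$ satisfy $y_\nu=-\tau_\nu c+o(\tau_\nu)$, then $g(z_\nu)=-\tau_\nu\pi c+o(\tau_\nu)$. Conversely, the latter relation implies the former with $a_\nu=a_*-\tau_\nu c_V$.*

Below, "$f$ is close to $f^0$" means close in the $C^6$ norm on a sufficiently large ball.

**Proposition 3.7.** *Let $f^0:X\to Y$ be smooth. Suppose that every smooth $f$ close to $f^0$ has a point $x_*$, with $|x_*|<1/2$, such that:*

*(a) $f(x)-f(x_*)\notin-C$ whenever $|x|\le1$ and $x\ne x_*$;*

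*(b) some improper sequence for $x_*$ converges to $x_*$;*

*(c) no such sequence satisfies (3.1) with $x_0=x_*$.*

*Then the order $m$ is robustly inexact.*

*Proof.* Choose a smooth function $\chi\ge0$ that vanishes for $|x|\le1/2$ and is so large for $|x|\ge1$ that
$$f^0(x)+\chi(x)e-y\in|x|e+C\quad\text{whenever }|y|\le2+\max_{|x'|\le1}|f^0(x')|.$$
Let $\tilde f$ belong to a small Whitney neighborhood of $f^0+\chi e$, and apply the hypothesis to $f=\tilde f-\chi e$. For $|x|\ge1$ we have $\tilde f(x)-\tilde f(x_*)\in|x|e+C$, so $\tilde f\in\mathcal F$. Since $\chi e\in C$, property (a) also holds for $\tilde f$.

Hence $x_*$ is efficient for $\tilde f$, and every improper sequence converges to $x_*$. The maps $\tilde f$ and $f$ agree near $x_*$. Now apply (b), (c) and Proposition 3.2. $\square$

*Remark 3.8.* Both of our constructions use the following normalization. Given $2\le r\le p$, choose a subspace $V_0$ of dimension $p-r$ with $V_0\cap C=\{0\}$, and a complement $W$ containing $e$. The projection $\bar C$ of $C$ to $W$ is a closed convex pointed cone with $e$ in its interior. Fix $\bar c\in\partial\bar C\setminus\{0\}$ and $\omega\in\bar C^+$ with
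$$\omega(\bar c)=0,\qquad\omega(e)=1.$$

Linear changes of coordinates in $Y$ preserve all our notions. After rescaling $V_0$, we may therefore assume that $|c_V|\le\varepsilon|c_W|$ on $C$, with $\varepsilon$ as small as we wish and $\bar C$ unchanged. For $\|E\|\le1$, the cone $\pi C$ is then closed and pointed and depends continuously on $E$. It tends to $\bar C$ uniformly as $\varepsilon\to0$, in the Hausdorff distance of the intersections with the unit ball.

Let $y=f(x)-f(x_*)$ with $|x|\le1$. If $y\in-C$, or if $x$ is a sufficiently late term of an improper sequence, then $|y_V|\le2\varepsilon|y|$. For small $\varepsilon$ this gives $|\pi y|\ge|y|/2$, and the right side of (3.4) is at most $|y|/4$. Consequently,
$$|y|\le4|g(z)|,\qquad|\pi y-g(z)|\le L\varepsilon|g(z)|\,|z-z_*|.\tag{3.5}$$
In the constructions, the model $f^0$ is fixed first, then $\varepsilon$, and then the neighborhood of $f^0$. Constants denoted by $L$ do not depend on the last two choices.

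## 4. Second-Order Optimality Conditions of (OP)

In this section put
$$r=\max\{2,\,p-n+1\},\qquad k=n-p+r.$$
Thus $r=2$ or $k=1$. Considering $n\ge p-1$ and $n\le p-1$ separately, one finds that
$$n\le r(k+1)\iff 3n\le2p+2\ \text{ or }\ n\ge2p-6.\tag{4.1}$$

Let $x_1$ be an efficient point which is the limit of one of its improper sequences. Translate so that $x_1=0$ and $f(0)=0$. Write
$$f(x)=Bx+Q(x,x)+T(x,x,x)+O(|x|^4),\qquad V=\operatorname{im}B,\quad N=\ker B,$$
with $Q$ and $T$ symmetric. We distinguish three types of such points:

- *Type I:* $V\cap C\ne\{0\}$.
- *Type II:* not type I, but $Bw+Q(u,u)\in-C\setminus\{0\}$ for some $u\in N$ and $w\in X$.
- *Type III:* neither of these.

For types I and II there is an arc as in Proposition 3.3 starting at $x_1$, with $b=1$ and $b=2$, respectively.

**Lemma 4.1.** *Let $0$ be efficient, with $f(0)=0$, and let $c\in C$.*

*(i) If $x_\nu\to0$, $\tau_\nu\to0^+$ and $f(x_\nu)=-\tau_\nu c+o(\tau_\nu)$, then $c+V$ misses $\operatorname{int}C$. If also $x_\nu/|x_\nu|\to u\in N$ and $\tau_\nu=o(|x_\nu|^2)$, then $c+V+Q(u,N)$ misses $\operatorname{int}C$.*

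*(ii) Let $u\in N$ and $Bw+Q(u,u)=-c$, and put $\hat T=2Q(u,w)+T(u,u,u)$. Then the subspace $S=V+Q(u,N)+\mathbb R\hat T$ misses $\operatorname{int}C$.*

*Proof.* For (i), take $v\in X$ and $w'\in N$, with $w'=0$ for the first assertion. Taylor's formula gives
$$f\big(x_\nu+\tau_\nu v+\tau_\nu w'/|x_\nu|\big)=\tau_\nu\big(-c+Bv+2Q(u,w')\big)+o(\tau_\nu).$$
Efficiency gives the conclusion. For (ii), we have
$$f\big(su+s^2(w+w')+s^3v\big)=-s^2c+s^3\big(\hat T+2Q(u,w')+Bv\big)+O(s^4).$$
If $S$ meets the open set $\operatorname{int}C$, then the coefficient of $s^3$ can be chosen in $\operatorname{int}C$ or in $-\operatorname{int}C$. A small $s$ of suitable sign then contradicts efficiency. $\square$

Call $(c,\varphi)\in C\times C^+$ a *normal pair* if $|c|=|\varphi|=1$ and $\varphi(c)=0$.

**Lemma 4.2.** *To each orthonormal pair $(c,\varphi)$ in $Y$ attach a semialgebraic set $Z_{c,\varphi}\subset J^3$ of codimension at least $q$, equivariantly under the orthogonal group of $Y$. Then the union of these sets over the normal pairs has codimension at least $q-(p-2)$.*

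*Proof.* Let $C_1=\{c\in C:\psi(c)=1\}$ be a compact base of $C$. A boundary point $b$ of $C_1$ and a unit outer normal $\mathbf n\perp\psi$ at $b$ determine the pair $(b,\langle\mathbf n,b\rangle\psi-\mathbf n)$. After normalization, these are all the normal pairs.

The pair $(b,\mathbf n)$ is a Lipschitz function of $b+\mathbf n$. This point ranges over the boundary of a convex body of dimension $p-1$, which is a Lipschitz image of the sphere $S^{p-2}$. Finally, the orthogonal group has smooth local sections over the manifold of orthonormal pairs. So the union is covered by countably many Lipschitz images of products of a piece of one $Z_{c,\varphi}$ with a compact subset of $\mathbb R^{p-2}$. $\square$

**Proposition 4.3.** *The $3$-jets at points of type II form a set of codimension at least $rk+2$. Those at points of type III form a set of codimension at least $r(k+1)+1$.*

*Proof.* Let $\tau_\nu=|f(x_\nu)|$ and $f(x_\nu)/\tau_\nu\to-c$, where $x_\nu\to0$ is improper. Assume that the point is not of type I.

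If $N=\{0\}$, then $c\in V$, a contradiction. If $V$ is a hyperplane, then $c+V$ meets $\operatorname{int}C$, contrary to Lemma 4.1(i). Hence $\operatorname{rank}B\le\min\{n-1,p-2\}=p-r$. Matrices of smaller rank have codimension at least $(r+1)(k+1)$, which exceeds both required bounds. We may therefore assume that $\operatorname{rank}B=p-r$ and $\dim N=k$.

For fixed $\varphi$, the matrices of this rank with $\varphi B=0$ have codimension $n+(r-1)k$. Suppose that, for a fixed normal pair and a fixed such $B$, the pair $(Q,T)$ is confined to codimension $q'$. Lemma 4.2 then gives total codimension at least
$$n+(r-1)k+q'-(p-2)=rk-r+2+q'.\tag{4.2}$$
Whenever $w$ occurs below, we take it in $N^\perp$, where it is unique.

*Type II.* Here we take instead a unit vector $c\in C$ with $Bw+Q(u,u)=-c$; necessarily $u\ne0$. By Lemma 4.1(ii), some unit $\varphi\in C^+$ vanishes on $S$, and $S$ contains $c$. For fixed $B$ and $u$, the conditions
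$$Q(u,u)\in-c+V,\qquad\varphi Q(u,N)=0,\qquad\varphi\hat T=0$$
impose $r+(k-1)+1$ independent affine equations, first on $Q$ and then on $T$. The vector $u$ has $k$ parameters. So $q'=r$, and (4.2) gives $rk+2$.

*Type III.* Let $\pi$ be the orthogonal projection onto $V^\perp$. We have $\pi c\ne0$ and $\pi f(x)=\pi Q(x,x)+O(|x|^3)$, so $\tau_\nu=O(|x_\nu|^2)$. Pass to a subsequence with $x_\nu/|x_\nu|\to u$ and $\tau_\nu/|x_\nu|^2\to t$. Then $u\in N$ and $\pi Q(u,u)=-t\pi c$. Since the point is not of type II, $t=0$ and $Q(u,u)\in V$. Define $w$ by $Bw=-Q(u,u)$, and use Lemma 4.1(ii) with zero in place of $c$.

Suppose first that $k=1$. The jets with $\hat T\in V$ have codimension at least $3r\ge2r+1$. If $\hat T\notin V$, write $x=su+s^2w+v$ with $v\in N^\perp$. Then
$$f(x)=s^3\hat T+Bv+o(|s|^3+|v|),$$
and the main term has size comparable to $|s|^3+|v|$. Hence $c\in V+\mathbb R\hat T$. A unit $\varphi\in C^+$ vanishing on $S$ forms a normal pair with $c$. The conditions $Q(u,u)\in V$ and $\hat T\in V+\mathbb Rc$ give $q'=2r-1$. Then (4.2) gives $2r+1$.

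Suppose next that $k\ge2$, so that $r=2$. The jets with $Q(u,N)\subset V$ have codimension at least $2k+2k-(k-1)\ge2k+3$. Otherwise, Lemma 4.1(ii) gives $V+Q(u,N)=S=\ker\varphi$ for some unit $\varphi\in C^+$. Lemma 4.1(i) then gives $\varphi(c)=0$. The conditions
$$Q(u,u)\in V,\qquad\varphi Q(u,N)=0,\qquad\varphi\hat T=0$$
impose $2+(k-1)+1$ equations, and the unit vector $u$ has $k-1$ parameters. So $q'=3$, and (4.2) gives $2k+3$. $\square$

**Theorem 4.4.** *If $3n\le2p+2$ or $n\ge2p-6$, then the second order is generically exact.*

*Proof.* By (4.1), $n\le r(k+1)$. By Lemma 2.4 and Proposition 4.3, a generic $f$ has no point of type III.

Consider distinct points $x_0,x_1$ with the same value, where $x_1$ is of type II. Since $x_0$ is efficient, $Df(x_0)$ is not surjective, a condition of codimension $k-1$. The corresponding pairs of jets have codimension at least
$$(rk+2)+(k-1)+p=r(k+1)+n+1>2n.$$
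Such pairs do not occur generically.

Now let $x_0$ satisfy $(N_2^\flat)$ without being Benson proper efficient. The point $x_1$ of Proposition 3.4 is of type I, or it is of type II and equals $x_0$. In either case Proposition 3.3 contradicts $(N_2^\flat)$. $\square$

**Theorem 4.5.** *If $(2p+3)/3\le n\le2p-7$, then the second order is robustly inexact.*

*Proof.* By (4.1), $n\geq r(k+1)+1$, which means that $p-r\ge(k-1)+2r$. Use Remark 3.8 with this $r$. Write
$$z=(s,\hat z)\in\mathbb R\times\mathbb R^{k-1},\qquad a=(a_0,a_1,a_2,a')\in V_0,$$
where $a_0\in\mathbb R^{k-1}$ and $a_1,a_2\in W$. Fix $a^\sharp\in V_0\setminus\{0\}$. Define $f^0$ by $f^0(\Phi^0(z,a))=(a,G^0(z,a))$, where
$$\Phi^0(z,a)=(z,a-s^2a^\sharp),\qquad G^0=s^3\bar c+(s^4+|\hat z|^2)e+\langle a_0,\hat z\rangle\bar c+sa_1+s^2a_2.$$
For $f$ close to $f^0$, the maps $\Phi$ and $G$ of Section 3 are close to $\Phi^0$ and $G^0$. If $k=1$, everything involving $\hat z$ is to be omitted.

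*Step 1: the point $x_*$.* Choose $\omega'\in W^*$ with $\omega'(\bar c)=1$ and $\omega'(e)=0$, and put $\omega_\theta=\omega-\theta\omega'$. Let $\hat z=\zeta(s,a,\theta)$ solve $\omega_\theta D_{\hat z}G=0$. For the model, $\zeta=\theta a_0/2$. Put $h=G(s,\zeta,a)$ and consider the system
$$\partial_sh=\partial_s^2h=0,\qquad\omega'D_{\hat z}G(s,\zeta,a)=0,\qquad\omega_\theta\partial_s^3h=0,\qquad a'=0.\tag{4.3}$$
For the model, the equations involving $\omega'$ and $\partial_s^3h$ read $a_0=0$ and $24s=6\theta$. The first two equations then determine $a_2$ and $a_1$. This solution is nondegenerate, it is zero for $\theta=0$, and at it
$$A_\theta:=\partial_s^3h/6=\bar c+\theta e.$$

Fix a small $\theta_0>0$. For $f$ close to $f^0$, the implicit function theorem gives a nearby continuous family of solutions for $|\theta|\le\theta_0$. For small $\varepsilon$, the vector $A_\theta$ is interior to the corresponding cone $\pi C$ at $\theta=\theta_0$, and exterior to it at $\theta=-\theta_0$. Hence $A_\theta\in\partial(\pi C)\setminus\{0\}$ for some $\theta$. Fix this $\theta$, and let $x_*=\Phi(s_*,\zeta,a_*)$ be the corresponding point.

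Choose $\omega_*\in(\pi C)^+$ with $\omega_*(A_\theta)=0$ and $\omega_*(e)=1$. Its norm is uniformly bounded, because $e$ is uniformly interior to $\pi C$. If $k\ge2$, then $\dim W=2$. In that case $\omega_*=\omega_\theta$, and $D_{\hat z}G=0$ at the base point.

*Step 2: properties (a) and (b).* Put $\sigma=s-s_*$ and $\eta=\hat z-\zeta(s,a_*,\theta)$. The derivative $\partial_s^4h$ is close to $24e$, and the Hessian of $G$ in $\hat z$ is close to that of $|\hat z|^2e$. By (4.3) and Taylor's formula,
$$|g(z)|\le L(|\sigma|^3+|\sigma||\eta|+|\eta|^2),\qquad\omega_*g(z)\ge\tfrac12(\sigma^4+|\eta|^2).\tag{4.4}$$
In particular, $|g(z)||z-z_*|\le L(\sigma^4+|\eta|^2)$. For small $\varepsilon$, whenever (3.5) applies, we obtain
$$\omega_*(\pi y)\ge\tfrac14(\sigma^4+|\eta|^2).\tag{4.5}$$
If $y\in-C$, this forces $z=z_*$. Then (3.5) gives $y=0$, and so $x=x_*$. This is (a).

For $\eta=0$ we have $g=\sigma^3A_\theta+O(\sigma^4)$. Let $\sigma\to0^-$ and apply Lemma 3.6 to obtain (b).

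*Step 3: property (c).* Along an improper sequence converging to $x_*$, we have $\omega_*(\pi y)\le o(|y|)$. By (3.5), (4.4) and (4.5),
$$|\eta|^2=o(|\sigma|^3+|\sigma||\eta|+|\eta|^2).$$
Since $y\ne0$, it follows that eventually $\sigma\ne0$, $\eta=o(\sigma)$ and $|y|=o(\sigma^2)$.

Put $\gamma(\sigma)=\Phi(s_*+\sigma,\zeta(s_*+\sigma,a_*,\theta),a_*)-x_*$, and let $Z$ be the image of $D_{\hat z}\Phi$ at the base point. Then
$$x-x_*\in\gamma(\sigma)+Z+o(\sigma^2).$$
Because $a^\sharp\neq0$, the vectors $\gamma'(0)$ and $\gamma''(0)$ are independent modulo $Z$ for the model, and hence for $f$. Given $u\in X$, some linear functional therefore vanishes on $\mathbb Ru+Z$ but not on both of these vectors. Its value at $x-x_*$ has modulus at least a positive multiple of $\sigma^2$. This rules out (3.3), and Proposition 3.7 completes the proof. $\square$

*Remark 4.6.* The range in Theorem 4.5 is empty for $p\le5$, and it contains $n=p-1$ for every $p\ge6$. Thus the condition of [7, Theorem 4.1] generically characterizes Benson proper efficiency in every dimension $n$ exactly when there are at most five objectives. The first exception is $(n,p)=(5,6)$.

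## 5. Higher-Order Optimality Conditions of (OP)

We begin with a growth estimate at efficient points. Its proof combines Thom's method of raising the codimension one degree at a time [16], Kuo's condition for sufficiency of jets [17], and an Ekeland-type penalization.

**Lemma 5.1.** *For generic $f$, every efficient point $x_1$ has a neighborhood on which $|f(x)-f(x_1)|\ge\kappa|x-x_1|^{n+1}$ for some $\kappa>0$.*

*Proof.* Let $\mathcal D_l$ be the semialgebraic set of polynomial maps $P$ of degree at most $l$, with $P(0)=0$, for which there are nonzero $x_\nu\to0$ and unit covectors $\mu_\nu$ such that
$$P(x_\nu)=o(|x_\nu|^l),\qquad\mu_\nu DP(x_\nu)=o(|x_\nu|^{l-1}).$$
Truncation maps $\mathcal D_l$ into $\mathcal D_{l-1}$, where $\mathcal D_0=\{0\}$. We claim that its fibres have positive codimension.

Fix $P$ of degree less than $l$. Consider the finite limits, as $x\to0$, of
$$\big(x/|x|,\ \mu,\ P(x)/|x|^l,\ \mu DP(x)/|x|^{l-1}\big),\qquad|\mu|=1.$$
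They come from the frontier of a semialgebraic graph of dimension $n+p-1$, so they form a set of dimension at most $n+p-2$. If $H$ is homogeneous of degree $l$ and $P+H\in\mathcal D_l$, then one of these limits has the form $(\xi,\mu,-H(\xi),-\mu DH(\xi))$. For fixed $(\xi,\mu)$, the linear map $H\mapsto(H(\xi),\mu DH(\xi))$ has rank $n+p-1$. This proves the claim.

Thus $\mathcal D_l$ has codimension at least $l$. Take $l=n+1$. By Lemma 2.4, no Taylor polynomial of degree $l$ of a generic $f$, with its constant term removed, belongs to $\mathcal D_l$.

Let $x_1=0$ be efficient, with $f(0)=0$. Suppose that $f(x_\nu)=o(\rho_\nu^l)$, where $\rho_\nu=|x_\nu|\to0^+$. Choose $\delta_\nu\to0^+$ with $|f(x_\nu)+\rho_\nu^{l+1}e|<\delta_\nu\rho_\nu^l/2$. Let $x'_\nu$ minimize
$$|f(x)+\rho_\nu^{l+1}e|+\delta_\nu\rho_\nu^{l-1}|x-x_\nu|.$$
Then $|x'_\nu-x_\nu|<\rho_\nu/2$ and $f(x'_\nu)=o(\rho_\nu^l)$. By efficiency, $f(x'_\nu)+\rho_\nu^{l+1}e\ne0$. Its direction $\mu_\nu$ satisfies $|\mu_\nu Df(x'_\nu)|\le\delta_\nu\rho_\nu^{l-1}$, by minimality. The Taylor polynomial of $f$ at $0$ therefore belongs to $\mathcal D_l$, a contradiction. $\square$

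In the next proof, multipliers are used to eliminate most of the variables. Grigoriev and Pasechnik [18] used a similar device for quadratic maps.

**Theorem 5.2.** *Every order $m\ge(2n+2)^{6\sqrt n}$ is generically exact. So is every order $m\ge(4p)^{9\sqrt p}$.*

*Proof.* We use the notation $B,Q,V,N$ of Section 4 and put $W=V^\perp$. By Lemma 2.4, a generic $f$ satisfies Lemma 5.1 and has the following two properties at every point:

1. $\dim N\cdot\dim W\le n$.
2. For every nonzero $\mu\in W$, the quadratic form $\mu Q|_N$ has nullity at most $\sqrt{2n}$.

The first comes from the codimension of the rank strata. For the second, nullity at least $j\geq1$ has codimension $j(j+1)/2$ among the forms on $N$. The $\dim W-1$ parameters of the direction of $\mu$ are offset by the codimension $\dim N\cdot\dim W$ of the rank stratum.

Suppose that $x_0$ satisfies $(N_1^\flat)$ but is not Benson proper efficient. Take $x_1$ from Proposition 3.4, and let $-c$ be the limit direction of its improper sequence. We shall find an arc as in Proposition 3.3 with
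$$b\le(4n^2+6n+3)^{3\sqrt n}.\tag{5.1}$$
For type I we may take $b=1$, so assume that $V\cap C=\{0\}$.

Use the coordinates of Section 3 at $x_*=x_1$, with $V_0=V$, $z\in N$ and $z_*=0$. Then $E=0$, $Dg(0)=0$, and the quadratic part of $g$ is $\pi Q|_N$. With $l=n+1$, Lemmas 5.1 and 3.6 give
$$|g(z)|\ge\kappa|z|^l\ \text{ near }0,\qquad g(z_\nu)/\tau_\nu\to-\pi c\ne0,\tag{5.2}$$
where $z_\nu\to0$ and $\tau_\nu\to0^+$. By Lemma 3.6, it suffices to find a smooth arc $z(s)$ from $0$ with $g(z(s))=-s^b\pi c+o(s^b)$.

*Case 1: $n\le p$.* Here $\dim N\le\dim W$, so $\dim N\le\sqrt n$. By (5.2), $g$ differs from its Taylor polynomial of degree $l$ by $o(|g|)$. Lemma 2.5 applied to this polynomial gives (5.1).

*Case 2: $n>p$.* Now $\dim W\le\sqrt n$. We first replace $z_\nu$ by critical points.

Fix $\delta>0$ and a small closed ball on which the inequality in (5.2) holds. For large $\nu$, the vector $-\tau_\nu\pi(c+\delta e)$ is not a value of $g$ on this ball. Otherwise, (5.2) and Lemma 3.6 would produce values of $f-f(x_1)$ in $-\operatorname{int}C$.

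Let $z'_\nu$ minimize $|g(z)+\tau_\nu\pi(c+\delta e)|$ on the ball. Comparison with $z_\nu$ gives
$$|g(z'_\nu)/\tau_\nu+\pi c|\le2\delta|e|+o(1).$$
Hence $z'_\nu\to0$, so the minimizer is interior. The nonzero residual is a covector annihilating $Dg(z'_\nu)$. Let $\delta\to0$ and take a diagonal subsequence. We may thus assume in (5.2) that
$$\mu_\nu Dg(z_\nu)=0,\qquad\mu_\nu\to\mu_0\ne0,\qquad\mu_\nu\in\mu_0+\mu_0^\perp\subset W.$$

Split $z=(z',z'')$, where $z'$ belongs to the null space of $\mu_0Q|_N$ and this form is nondegenerate in $z''$. The implicit function theorem solves $\mu D_{z''}g=0$ near $(0,\mu_0)$ as $z''=\psi(z',\mu)$, with $\psi(0,\mu)=0$. Put
$$\hat g(z',\mu)=g(z',\psi(z',\mu)).$$
Let $\tilde g$ be the Taylor polynomial of $\hat g$ of degree $l$ in $z'$. Since $|\hat g|$ is at least a constant times $|z'|^l$, we have $\hat g-\tilde g=o(|\hat g|)$ as $z'\to0$, uniformly for $\mu$ near $\mu_0$.

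We next bound the dependence of $\tilde g$ on $\mu$. Put $H(\mu)=\mu D^2_{z''}g(0)$ and $\Delta(\mu)=\det H(\mu)$, with $\Delta=1$ if $z''$ is absent. Let $\psi_i$ be the term of degree $i$ in the Taylor series of $\psi$ in $z'$. Comparing terms in the defining equation expresses $H(\mu)\psi_i$ as a sum of products
$$(z')^{i_0}\psi_{i_1}\cdots\psi_{i_q},\qquad i_0+\dots+i_q=i,$$
with coefficients linear in $\mu$. In each product, $i_0\ge1$ or $q\ge2$. Thus $\sum_{j=1}^q(2i_j-1)\le2i-2$, and induction shows that $\Delta^{2i-1}\psi_i$ is polynomial in $\mu$.

Each $\psi_i$ is homogeneous of degree zero in $\mu$, and $\deg\Delta\le n$. Therefore $(\Delta(\mu)/\Delta(\mu_0))^{2l}\tilde g$ is a polynomial of total degree at most $l(2n+1)$. With $\mu\in\mu_0+\mu_0^\perp$, it has at most $\sqrt{2n}+\sqrt n\le3\sqrt n$ variables. Apply Lemma 2.5 in the variables $(z',\mu-\mu_0)$, and compose the resulting arc with $(z',\mu)\mapsto(z',\psi(z',\mu))$. This gives (5.1).

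In both cases $b+1\le(2n+2)^{6\sqrt n}$, so Proposition 3.3 proves the first assertion. If $n\le2p-7$, this bound is at most $(4p)^{9\sqrt p}$. If $n\ge2p-6$, Theorem 4.4 applies. $\square$

The lower bound uses a chain of quadrics familiar from the effective Nullstellensatz; see [19]. Here the chain forces two coordinates to vanish at different but exponentially close rates. Only a polynomial of high degree can reproduce both rates in (3.1).

**Theorem 5.3.** *Let $k\ge2$, $n\ge(k+1)^3$ and $p=n+1$. Then every order $m\le2^k$ is robustly inexact.*

*Proof.* Use Remark 3.8 with $r=k+1$. Put $j=k-1$ and write $z=(z_0,\dots,z_j)$. Define
$$q_i(z)=z_i^2-z_0z_{i+1}\quad(1\le i<j),\qquad q_j(z)=z_j^2.$$
The common real zeros of these forms are exactly the points of the $z_0$-axis.

Intersect $\ker\omega$ with the kernel of a functional that is strictly positive on $\bar C\setminus\{0\}$. Let $b_1,\dots,b_j$ be a basis of this intersection, which meets $\bar C$ only at zero. Then $(b_1,\dots,b_j,\bar c,e)$ is a basis of $W$. By compactness, there are a conic neighborhood $\Gamma$ of $-\bar C$ and a constant $\Lambda$ with the following property. In every sufficiently near basis, the coordinates $(\gamma_1,\dots,\gamma_j,\gamma_0,\gamma_e)$ of a vector of $\Gamma$ satisfy
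$$\max_{1\le i\le j}|\gamma_i|\le\Lambda(|\gamma_0|+|\gamma_e|).\tag{5.3}$$

Put $M=2\Lambda+3$. Our model is $f^0(z,a)=(a,G^0(z,a))$, where
$$G^0(z,a)=\sum_{i=1}^jq_i(z)b_i-z_0^3(Mb_j+\bar c)+|z|^4e+A(z)+T(z)e.$$
Here $a=(A,T,a')$. The parameter $A$ is a $W$-valued polynomial of degree at most two without constant term, and $T$ is a scalar cubic form. There is room for these parameters in $V_0$, since
$$\frac{k(k+1)(k+3)}2+\frac{k(k+1)(k+2)}6\le(k+1)^3-k\le\dim V_0.$$

*Step 1: the point $x_*$.* Identify $W$ with its dual. For small $E$, let $\bar c_E$ be the point of $\pi C$ nearest to $\bar c-\omega$, and put $\omega_E=\bar c_E-(\bar c-\omega)$. Then
$$\omega_E\in(\pi C)^+,\qquad\omega_E(\bar c_E)=0.$$
Let $b_{i,E}$ be the orthogonal projection of $b_i$ onto $\ker\omega_E$. These vectors depend continuously on $E$. For small $\varepsilon$ they are uniformly close to $\bar c$, $\omega$ and $b_i$, respectively.

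For $f$ close to $f^0$, consider base points $\Phi(0,a)$ with $a'=0$. At these points $E$ is small, since it vanishes for the model. Impose two conditions on the associated map $g$:

- its Taylor polynomial of degree two equals $\sum_iq_ib_{i,E}$;
- the cubic Taylor term of $\omega_Eg$ vanishes.

The map from $(A,T)$ to the discrepancies in these conditions is continuous. On a small fixed ball, it is uniformly as close as we wish to the identity. Brouwer's theorem gives a zero close to the origin. Let $x_*$ be the corresponding base point.

Write $g=\sum_{i=1}^j\gamma_ib_{i,E}+\gamma_0\bar c_E+\gamma_ee$ and $\hat z=(z_1,\dots,z_j)$. We have
$$\begin{aligned}
\gamma_i&=q_i+\beta_iz_0^3+O(|z|^2|\hat z|+|z|^4)\qquad(1\le i\le j),\\
\gamma_0&=\beta_0z_0^3+O(|z|^2|\hat z|+|z|^4),\\
\gamma_e&=O(|z|^4),
\end{aligned}\tag{5.4}$$
with $|\beta_0+1|\le1/2$ and $|\beta_j+M|\le1$. Moreover, the $3$-jet of $\omega_Eg$ vanishes, and its fourth derivatives are close to those of $|z|^4$. Hence $\omega_Eg\ge|z|^4/2$ for $|z|\le1$.

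*Step 2: properties (a) and (b).* Let $y\in-C$, or let $y$ come from a late term of an improper sequence converging to $x_*$. For small $\varepsilon$, (3.5) shows that $g(z)\in\Gamma$. Then (5.3) and (5.4) give $|g(z)|\le L|z|^3$. Using (3.5) again,
$$\omega_E(\pi y)\ge(\tfrac12-L\varepsilon)|z|^4.$$
Thus $y\in-C$ forces $z=0$, and then $y=0$ and $x=x_*$. This is (a).

For small $s>0$, take $z_0=s$ and $z_i=s\xi_i$, where
$$\xi_j=\sqrt{-\beta_js},\qquad\xi_i=\sqrt{\xi_{i+1}-\beta_is}\quad(i=j-1,\dots,1).$$
These numbers are real and tend to zero. By (5.4), $g(z)=\beta_0s^3\bar c_E+o(s^3)$. Since $\beta_0<0$, Lemma 3.6 gives (b).

*Step 3: property (c).* Consider any improper sequence converging to $x_*$. By Step 2 and (5.4), $z\neq0$ and $q_i(z)=O(|z|^3)$ for all $i$. The description of the common zeros gives $\hat z=o(|z|)$.

Now (5.3) and (5.4) give $|\gamma_j|\le2\Lambda|z_0|^3$ eventually. By the choice of $M$, the ratio $z_j^2/z_0^3$ eventually lies in $[1,\,2M]$. Thus $s:=z_0$ is positive. With $\xi_i=z_i/s$, we obtain
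$$|\xi_j|\asymp s^{1/2},\qquad\xi_i^2=\xi_{i+1}+O(s)\quad(1\le i<j).$$
Downward induction and (3.5) give
$$|\xi_1|\asymp s^{2^{-j}},\qquad|y|=O(s^3).\tag{5.5}$$

Suppose that (3.1) holds, and omit the index $\nu$. Then $\lambda\gtrsim s^{-3}$, so both $\lambda z_0$ and $\lambda|z_1|$ tend to infinity. The coordinates $z_0,z_1$ are linear coordinates of $x-x_*$. Therefore
$$\lambda z_0\asymp t^{d_0},\qquad\lambda|z_1|\asymp t^{d_1},$$
where $d_0,d_1\le m-1$ are the degrees of two components of $P$.

Since $\xi_1\to0$, the integer $d_0-d_1$ is at least $1$. By (5.5), $s\lesssim t^{-2^j}$. Consequently,
$$t^{d_0}\asymp\lambda s\gtrsim s^{-2}\gtrsim t^{2^{j+1}}=t^{2^k}.$$
Thus $m-1\ge2^k$, contrary to the assumption. Proposition 3.7 completes the proof. $\square$

**Corollary 5.4.** *Let $m(C)$ be the least order that is generically exact for every $n$. Then $m(C)$ is finite, and $m(C)\le2$ if and only if $p\le5$. For $p\ge28$,*
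$$2^{\lfloor(p-1)^{1/3}\rfloor-1}<m(C)\le\big\lceil(4p)^{9\sqrt p}\big\rceil.$$

*Proof.* Combine Remark 4.6, Theorem 5.2, and Theorem 5.3 with $n=p-1$ and $k=\lfloor n^{1/3}\rfloor-1$. $\square$

*Remark 5.5.* These bounds place $\log m(C)$ between constant multiples of $p^{1/3}$ and $p^{1/2}\log p$, uniformly over all ordering cones considered here. We have not determined the exact rate between them.
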